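# Running cost and impatience in income drawdown with a guarantee: risk taking, two critical discount rates and a Burgers–FKPP front

Claude

*Autonomous unpublished manuscript*

**Abstract**

A retiree invests in a Black–Scholes market with interest rate $r$ and Sharpe ratio $\beta$. She withdraws a fixed income, tracks a target under quadratic loss, and must hold a guaranteed fund at annuitization. Without the guarantee, her optimal portfolio depends neither on the weight $\kappa$ of the running loss nor on her discount rate $\rho$. We ask what these two parameters do when the guarantee is present.

At every horizon, the optimal risky investment and the probability of ending exactly on the guarantee are strictly increasing in $\kappa$ and, if $\kappa>0$, in $\rho$.

For $\kappa>0$ and long horizons, at a fixed relative position between guarantee and target, two critical rates $\rho_\pm=2r\pm\beta^2/2$ appear. Below $\rho_-$ the strategy is asymptotically a digital option hedge, as for $\kappa=0$. Above $\rho_-$ it converges to a nonzero stationary rule that does not depend on $\kappa$. The probability of ending on the guarantee has a positive limit if and only if $\rho>\rho_+$. We find this limit, and otherwise the exponential rate of decay.

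The dual equation turns out to be a Burgers–Fisher–KPP equation. For $\kappa>0$ and $2r-\beta^2<\rho\le\rho_-$, the edge of the region where the guarantee matters is a travelling front, which we locate with its logarithmic correction.

**J.E.L. classification:** C61, G11, G23.
**A.M.S. classification:** 91G10, 93E20, 35K57, 35B40.

**Keywords:** pension fund, decumulation phase, minimum guarantee, comparative statics, turnpike, travelling wave.

**Contents.** 1 Introduction. 2 The model. 3 The dual equation and the optimal feedback strategy. 4 Comparative statics. 5 Long horizons. 6 A special case: the patient retiree close to the target. 7 Conclusions and further research. References. Appendix.

## 1 Introduction

A member of a defined contribution scheme who postpones annuitization has to manage her fund while she lives on it. In [Gerrard, Haberman & Vigna, 2004] she minimizes the discounted squared distance from a target, both before annuitization (the running cost, with weight $\kappa$) and at annuitization. The optimal risky investment is then a fixed multiple of the current shortfall, whatever $\kappa$ and the discount rate $\rho$ are.

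[Di Giacinto, Federico, Gozzi & Vigna, 2010], henceforth [DFGV], add a guarantee on the final fund. They prove regularity of the value function through a semilinear dual equation, and they find the optimal strategy for $\kappa=0$; see also [Di Giacinto, Federico, Gozzi & Vigna, 2014]. For $\kappa=0$ the discount rate again plays no role. So in both solved cases the strategy is blind to the retiree's time preferences, and one might expect the running cost to be a harmless omission.

In this paper we ask whether it is. The answer has three parts.

First, omitting the running cost always understates risk. A retiree who cares more about interim shortfalls, or who cares about them and is more impatient, holds strictly more of the risky asset (Theorem 4.2). She is also strictly more likely to end with nothing but the guarantee (Theorem 4.4).

Second, over long horizons the effect need not be small when $\kappa$ is small. Put $\rho_\pm=2r\pm\beta^2/2$. Fix $\kappa>0$ and the relative position of the initial fund between guarantee and target, and let the horizon $T$ grow. Theorems 5.2 and 5.3 give the following.

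| Discount rate | Strategy | Probability of ending on the guarantee |
|---|---|---|
| $\rho<\rho_-$ | digital option hedge, as for $\kappa=0$ | $e^{-\beta^2T/2+o(T)}$, as for $\kappa=0$ |
| $\rho=\rho_-$ | one-touch option hedge | $e^{-\beta^2T/2+o(T)}$ |
| $\rho_-<\rho\le\rho_+$ | stationary, independent of $\kappa$ | tends to $0$, as $e^{-(\rho_+-\rho)^2T/(2\beta^2)+o(T)}$ |
| $\rho>\rho_+$ | stationary, independent of $\kappa$ | positive limit, independent of $\kappa$ |

Third, the dual equation of [DFGV] is, after a change of variables, a Burgers–FKPP equation. For $\kappa>0$ and $2r-\beta^2<\rho\le\rho_-$ we use this to determine exactly how close to the target the fund must be for the guarantee to be asymptotically free (Theorem 6.3).

Let us relate these results to earlier work. Regularity and optimal feedbacks for a class of problems with running utility of wealth are obtained in [Federico, Gassiat & Gozzi, 2015]. Our verification theorem is a standard duality argument of the kind used there. [Dadashi, 2018] treats numerically a guaranteed problem with a running cost on consumption. For utility of terminal wealth, the dependence of portfolios on preferences and horizon is studied in [Gollier & Zeckhauser, 2002], [Xia, 2011] and [Källblad & Zariphopoulou, 2017]. The closest turnpike result is [Bian & Zheng, 2018], who find a threshold, involving the discount rate, in a problem with consumption. In their problem, as in the continuous-time problems with terminal utility, the dual equation is linear. Ours is not, and no solution formula is available. To the best of our knowledge, the dependence on $\kappa$ and $\rho$ has not been established before.

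From the methodological point of view, the comparative statics rest on two maximum principles in doubled variables. The first is related to the steepness comparisons used for reaction–diffusion fronts, but it compares solutions of two different equations. The second uses a determinant as in [Karlin & McGregor, 1959].

The logarithmic delay of fronts goes back to [Bramson, 1983]. For the Burgers–FKPP equation with steep data it is due to [An, Henderson & Ryzhik, 2021]. Our datum has an exponential tail, which is critical when $\rho=\rho_-$, and such tails change the delay (see [Alfaro, Giletti & Xiao, 2024] for the Fisher–KPP equation). We therefore give a direct proof, whose last step follows [Nolen, Roquejoffre & Ryzhik, 2017].

The paper proceeds as follows. Section 2 normalizes the model and Section 3 constructs the optimal strategy. Sections 4, 5 and 6 contain the three parts of the answer. Section 7 concludes, and two technical proofs are in the Appendix.

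## 2 The model

### 2.1 The financial market and the constrained problem

We consider problem (P2) of [DFGV]. Let $r,\sigma,\beta>0$ and let $B$ be a Brownian motion. If $\pi(\cdot)$ is the amount held in the risky asset and $b_0$ the withdrawal rate, the fund follows
$$dX(t)=[rX(t)+\sigma\beta\pi(t)-b_0]\,dt+\sigma\pi(t)\,dB(t),\qquad t\in[0,T].$$
The guarantee $S$ and the target $F>S$ can be reached without risk from the curves
$$S(t)=\frac{b_0}{r}+\Big(S-\frac{b_0}{r}\Big)e^{-r(T-t)},\qquad F(t)=\frac{b_0}{r}+\Big(F-\frac{b_0}{r}\Big)e^{-r(T-t)}.$$
We assume $S(0)<X(0)<F(0)$. A strategy is admissible if it is nonnegative, progressively measurable and square integrable, and $X(T)\ge S$ a.s. Given $\kappa\ge0$ and $\rho\in\mathbb R$, the retiree minimizes
$$\mathbb E\Big[\int_0^T\kappa e^{-\rho t}(F(t)-X(t))^2dt+e^{-\rho T}(F-X(T))^2\Big].\tag{1}$$

### 2.2 Normalization

Set
$$c=\frac{2\kappa}{\beta^2},\qquad \nu=1+\frac{2(\rho-2r)}{\beta^2},\qquad \theta=\frac{\beta^2T}{2}.$$
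The rates $\rho_-$ and $\rho_+$ correspond to $\nu=0$ and $\nu=2$. In the time $s=\beta^2t/2$, define the relative shortfall $Z$ and the exposure $\alpha$ by
$$Z_s=\frac{F(t)-X(t)}{F(t)-S(t)},\qquad \pi(t)=\frac\beta\sigma\,(F(t)-S(t))\,\alpha_s .$$
Thus $Z=0$ is the target and $Z=1$ is the guarantee. For a Brownian motion $W$,
$$dZ_s=-\alpha_s\,(2\,ds+\sqrt2\,dW_s),\qquad Z_0=z\in(0,1),\qquad Z_\theta\le1 .$$
The functional (1) is a constant multiple of
$$\|Z\|^2:=\mathbb E\Big[c\int_0^\theta e^{-(\nu-1)s}Z_s^2\,ds+e^{-(\nu-1)\theta}Z_\theta^2\Big].$$
We call its infimum $h(\theta,z)$. Without the guarantee the optimal exposure is $\alpha=Z$ and the value is $A(\theta)z^2$, where
$$A'=c-(1+\nu)A,\qquad A(0)=1$$
(see [DFGV], Section 3). We write $\tau$ for the remaining normalized time, $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $C$ for constants that may change from line to line.

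## 3 The dual equation and the optimal feedback strategy

### 3.1 The dual equation

In our variables, problem (49)–(50) of [DFGV] reads
$$u_\tau=u_{\xi\xi}+(\nu-q)u_\xi,\qquad q:=c\,e^{-\xi}u,\qquad u(0,\xi)=e^\xi\wedge1,\qquad \xi\in\mathbb R.\tag{2}$$
The function $q$ then solves
$$q_\tau+qq_\xi=q_{\xi\xi}+(2+\nu)q_\xi+q(1+\nu-q).\tag{3}$$
For $\nu>-1$, rescaling and passing to a moving frame turn (3) into the Burgers–FKPP equation
$$U_t+\sqrt{1+\nu}\,UU_x=U_{xx}+U(1-U).$$

We use freely the maximum principle and the interior estimates for linear parabolic equations with bounded coefficients [Lieberman, 1996]. On unbounded domains they are applied to functions of at most exponential growth.

**Proposition 3.1.** *Problem (2) has a unique solution such that $e^{-\xi}u$ and its $\xi$-derivative are bounded on bounded time intervals. It is continuous, it is smooth for $\tau>0$, and it has the following properties.*

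*(1) For $\tau>0$ we have $0<u_\xi<u<1$ and $u\le e^\xi/A(\tau)$. Hence $q$ is nonincreasing in $\xi$ and $0\le q\le c/A\le\max(c,1+\nu)$.*

*(2) $u(\tau,\xi)=\mathbb E[e^{\hat\Xi_\tau}\wedge1]$, where $\hat\Xi_0=\xi$ and $d\hat\Xi_s=(\nu-q(\tau-s,\hat\Xi_s))ds+\sqrt2\,dW_s$. Hence, with $u^0(\tau,\xi):=\mathbb E[e^{\xi+\sqrt2W_\tau}\wedge1]$,*
$$u^0(\tau,\xi-C\tau)\le u(\tau,\xi)\le u^0(\tau,\xi+C\tau).\tag{4}$$

*(3) As $\tau\downarrow0$, $u_\xi\to0$ locally uniformly in $\xi>0$.*

**Proof.** See the Appendix. □

For $z\in(0,1)$ define $\zeta$, $R$ and $k$ by
$$u(\tau,\zeta(\tau,z))=z,\qquad R(\tau,z)=u_\xi(\tau,\zeta),\qquad k(\tau,z)=q(\tau,\zeta)=cze^{-\zeta}.\tag{5}$$
Then $R(0,z)=z$, we have $0<R<z$ for $\tau>0$, and $k$ is nonincreasing in $z$. Moreover $\zeta_z=1/R$ and, by (2), $\zeta_\tau=-R_z-\nu+k$. Equating the mixed derivatives of $\zeta$ gives
$$R_\tau=R^2R_{zz}+kR\Big(1-\frac Rz\Big).\tag{6}$$
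If $c=0$, a change of $\nu$ only translates $u(\tau,\cdot)$, so $R$ does not depend on $\nu$.

### 3.2 The Verification Theorem

**Theorem 3.2.** *Let $\Xi_0=\zeta(\theta,z)$ and*
$$d\Xi_s=\big(\nu-2-q(\theta-s,\Xi_s)\big)ds-\sqrt2\,dW_s.\tag{7}$$
*The unique optimal shortfall is $Z^*_s=u(\theta-s,\Xi_s)$. It is generated by $\alpha_s=R(\theta-s,Z^*_s)$, that is,*
$$\pi^*(t)=\frac\beta\sigma\,(F(t)-S(t))\,R\Big(\frac{\beta^2(T-t)}2,\ \frac{F(t)-X^*(t)}{F(t)-S(t)}\Big).$$
*Moreover $h_z=2e^{\zeta}$ and $h(\theta,0^+)=0$.*

**Proof.** The drift in (7) is bounded and Lipschitz. By Itô's formula $dZ^*=-u_\xi\,(2ds+\sqrt2dW)$, and $Z_\theta^*=e^{\Xi_\theta}\wedge1$. So $Z^*$ is admissible.

The process $Y_s=2e^{-(\nu-1)s+\Xi_s}$ has a supremum with moments of all orders, and
$$dY=-2ce^{-(\nu-1)s}Z^*ds-\sqrt2\,YdW.$$
Let $Z$ be admissible and start from $z'$. By Itô's formula and the Burkholder–Davis–Gundy inequality, $Y_tZ_t+2c\int_0^t e^{-(\nu-1)s}Z^*_sZ_s\,ds$ is a martingale. Using this for $Z$ and for $Z^*$ we obtain
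$$\|Z\|^2-\|Z^*\|^2=\|Z-Z^*\|^2+Y_0(z'-z)+2e^{-(\nu-1)\theta}\,\mathbb E\big[(e^{\Xi_\theta}-1)^+(1-Z_\theta)\big].$$
The last term is nonnegative. With $z'=z$ we see that $Z^*$ is optimal and that every optimizer has the same final value. This gives uniqueness, because shortfall processes are martingales under the risk-neutral measure.

With general $z'$ we see that $Y_0=2e^{\zeta(\theta,z)}$, which is continuous in $z$, is a subgradient of $h(\theta,\cdot)$. Finally, the null strategy gives $h\le Cz^2$. □

Our second object of study is the probability of ending on the guarantee,
$$P(\theta,z):=\mathbb P(X^*(T)=S)=p(\theta,\zeta(\theta,z)),\qquad p(\theta,\xi):=\mathbb P(\Xi_\theta\ge0\mid\Xi_0=\xi).$$
Kolmogorov's equation and the change of variables (5) give
$$p_\tau=p_{\xi\xi}+(\nu-2-q)p_\xi,\qquad P_\tau=R^2P_{zz}-2RP_z.\tag{8}$$
Since the drift in (7) is bounded,
$$\Phi\Big(\frac{\xi-C\tau}{\sqrt{2\tau}}\Big)\le p(\tau,\xi)\le\Phi\Big(\frac{\xi+C\tau}{\sqrt{2\tau}}\Big).\tag{9}$$

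## 4 Comparative statics

### 4.1 The risky investment

Equation (6) suggests that $R$ increases with $k$. However, (6) degenerates at both ends of $(0,1)$ and its data are incompatible at $z=1$. We therefore argue in the dual variable.

Let $u_1,u_2$ solve (2) with parameters $(c_i,\nu_i)$. We also allow $u_1$ to be replaced by $u_1(\tau+\tau_0,\xi)$ with $\tau_0\ge0$, and $u_2$ by $\Lambda u_2(\tau,\xi-\log\Lambda)$ with $\Lambda\ge1$. These operations preserve the differential equation. In all cases define $\zeta_i,R_i,k_i$ on $(0,1)$ by (5).

**Lemma 4.1.** *If $k_1\le k_2$ everywhere and $R_1(0,\cdot)\le R_2(0,\cdot)$, then $R_1\le R_2$ everywhere.*

**Proof.** Put $D(\tau,\xi,a)=u_2(\tau,\xi+a)-u_1(\tau,\xi)$. Call $(\xi,\xi',a)$ a *crossing* at time $\tau$ if $\xi<\xi'$ and $D(\tau,\xi,a)>0>D(\tau,\xi',a)$.

*Step 1.* If $R_1>R_2$ at some point with time $\tau_1$, there are $z<z'$ with $(\zeta_2-\zeta_1)(\tau_1,z)<(\zeta_2-\zeta_1)(\tau_1,z')$. Choosing $a$ strictly between these two numbers, and $\xi=\zeta_1(\tau_1,z)$, $\xi'=\zeta_1(\tau_1,z')$, we get a crossing at time $\tau_1$.

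There is no crossing at time $0$. Indeed, for a crossing the numbers $z=u_2(0,\xi+a)$ and $z'=u_2(0,\xi'+a)$ lie in $(0,1)$, and
$$\xi'-\xi>\zeta_1(0,z')-\zeta_1(0,z)\ge\zeta_2(0,z')-\zeta_2(0,z)=\xi'-\xi .$$

*Step 2.* Suppose there is a crossing at time $\tau_1$. For small $\varepsilon>0$, the set of $(\tau,\xi,\xi',a)$ with $\tau\le\tau_1$, $\xi\le\xi'$ and
$$D(\tau,\xi,a)\ge\varepsilon(1+\tau),\qquad D(\tau,\xi',a)\le-\varepsilon(1+\tau)\tag{10}$$
is nonempty. It is also compact, by (4). Indeed, $\varepsilon\le u_2(\tau,\xi+a)\le u_2(\tau,\xi'+a)\le1-\varepsilon$ bounds $\xi+a$ and $\xi'+a$, hence $\xi'-\xi$. Then $u_1(\tau,\xi)\le1-\varepsilon$ and $u_1(\tau,\xi')\ge\varepsilon$ bound $\xi$ and $\xi'$.

Take a point of this set with minimal $\tau$. By Step 1, $\tau>0$. At this time no triple satisfies (10) with a strict inequality. Otherwise, since $D_a>0$, a small change of $a$ would make both inequalities strict, and $\tau$ could be decreased.

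So both inequalities are equalities, $\xi$ is a local maximum of $D(\tau,\cdot,a)$, and $\xi'$ is a local minimum. At both points $D_\xi=0$, and (2) gives
$$D_\tau=D_{\xi\xi}+(\nu_2-\nu_1-\Delta)D_a,\qquad \Delta(\cdot):=q_2(\tau,\cdot+a)-q_1(\tau,\cdot).$$

*Step 3.* We claim that $\Delta(\xi)\ge\Delta(\xi')$; we omit $\tau$ from the notation. Since $k_2$ is nonincreasing and $k_2\ge k_1$,
$$q_2(\xi'+a)=k_2(u_2(\xi'+a))\ge k_1(u_1(\xi'))=q_1(\xi').$$
By the crossing property, and because $e^{-\xi}u_1$ is nonincreasing,
$$e^{\xi'-\xi}\frac{u_2(\xi+a)}{u_2(\xi'+a)}-1\ \ge\ e^{\xi'-\xi}\frac{u_1(\xi)}{u_1(\xi')}-1\ \ge\ 0 .$$
Multiplying these inequalities gives $q_2(\xi+a)-q_2(\xi'+a)\ge q_1(\xi)-q_1(\xi')$, which is the claim.

*Step 4.* Replace $(\tau,a)$ by $(\tau-t,\ a+(\nu_2-\nu_1-\Delta(\xi))t)$. At $t=0$, the $t$-derivative of $D$ equals $-D_{\xi\xi}\ge0$ at $\xi$. At $\xi'$ it equals $-D_{\xi\xi}+(\Delta(\xi')-\Delta(\xi))D_a\le0$. Meanwhile $\varepsilon(1+\tau-t)$ decreases at rate $\varepsilon$. So (10) holds for small $t>0$, contradicting minimality. □

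**Theorem 4.2.**

*(1) Let $0\le\kappa_1\le\kappa_2$, $\rho_1\le\rho_2$, $\kappa_2>0$ and $(\kappa_1,\rho_1)\ne(\kappa_2,\rho_2)$. Then $R_1(\tau,z)<R_2(\tau,z)$ for all $\tau>0$ and $z\in(0,1)$.*

*(2) For all parameters, $R(\tau,z)/z$ is nonincreasing in $z$.*

*(3) If $\kappa=0$ or $\kappa\ge\rho+\beta^2-2r$, then $R$ is nonincreasing in $\tau$.*

**Proof.** **(1)** We first show that $k_1<k_2$ for $\tau>0$. This is clear if $c_1=0$. Otherwise $\hat u_i=u_i(\tau,\xi+\log c_i)$ solves the equation in (2) with $c=1$ and datum $c_ie^\xi\wedge1$. The difference $d=\hat u_2-\hat u_1$ satisfies
$$d_\tau=d_{\xi\xi}+(\nu_2-e^{-\xi}\hat u_2)d_\xi-e^{-\xi}\hat u_{1,\xi}\,d+(\nu_2-\nu_1)\hat u_{1,\xi},\tag{11}$$
with bounded coefficients. Hence $d>0$ for $\tau>0$. Since $k_i=z\exp(-\hat u_i(\tau,\cdot)^{-1}(z))$, we get $k_1<k_2$.

Lemma 4.1 now gives $R_1\le R_2$. At a zero of $R_2-R_1$ with $\tau>0$, equation (6) would give
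$$0=(R_2-R_1)_\tau\ge(k_2-k_1)R_1(1-R_1/z)>0 .$$

**(2)** Take $u_1=u$ and $u_2=\Lambda u(\tau,\xi-\log\Lambda)$. Then $k_2(\tau,z)=k(\tau,z/\Lambda)\ge k(\tau,z)$ and $R_2(\tau,z)=\Lambda R(\tau,z/\Lambda)$. Lemma 4.1 applies.

**(3)** If $c=0$ we may take $\nu=-1$, so in both cases $c\ge1+\nu$. Then $A\ge1$, hence $u(\tau_0,\cdot)\le u(0,\cdot)$. Comparison as in (11) gives $u(\tau+\tau_0,\cdot)\le u(\tau,\cdot)$, so $k(\tau+\tau_0,\cdot)\le k(\tau,\cdot)$. Since $R(\tau_0,z)\le z=R(0,z)$, Lemma 4.1 applies. □

Item (3) agrees with the simulations of [DFGV] for $\kappa=0$, in which large exposures appear shortly before annuitization.

### 4.2 The probability of ending on the guarantee

A larger exposure raises the volatility of the fund, but it also raises its drift. So the effect on $P$ is not obvious. The next lemma shows that volatility prevails.

**Lemma 4.3.** *For $\tau>0$ we have $P_z>0$ and $RP_{zz}\ge P_z$.*

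**Proof.** We have $P_z=p_\xi/u_\xi$, and $p_\xi>0$ by the strong maximum principle. Since $\zeta_z=1/R$, the second claim says that $e^{-\xi}p_\xi/u_\xi$ is nondecreasing in $\xi$.

By approximation and interior estimates, we may replace the datum $\mathbf 1_{\{\xi\ge0\}}$ of $p$ by a smooth nondecreasing function whose derivative has compact support in $(0,\infty)$. Put
$$f=u_\xi,\qquad g=e^{-\xi}p_\xi,\qquad \mathcal Lf=f_{\xi\xi}+((\nu-q)f)_\xi .$$
Then $f,g\ge0$, and differentiating (2) and (8) gives
$$f_\tau=\mathcal Lf,\qquad g_\tau=\mathcal Lg+(\nu-1-q)g .$$
On the half-plane $\xi\le\xi'$, the determinant $\Gamma=f(\xi)g(\xi')-f(\xi')g(\xi)$ satisfies
$$\Gamma_\tau-(\mathcal L_\xi+\mathcal L_{\xi'})\Gamma-(\nu-1-q(\xi'))\Gamma=(q(\xi)-q(\xi'))f(\xi')g(\xi)\ge0 ,$$
and it vanishes on the diagonal.

By Proposition 3.1-(3) and the choice of the datum, $f(\xi')g(\xi)\to0$ locally uniformly on this half-plane as $\tau\downarrow0$. The maximum principle gives $\Gamma\ge0$, so $g/f$ is nondecreasing. □

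**Theorem 4.4.** *Under the assumptions of Theorem 4.2-(1), $P_1(\tau,z)<P_2(\tau,z)$ for all $\tau>0$ and $z\in(0,1)$.*

**Proof.** Let $E=P_2-P_1$. By (8), Lemma 4.3 and Theorem 4.2,
$$E_\tau-R_2^2E_{zz}+2R_2E_z=(R_2-R_1)\big[(R_1+R_2)P_{1,zz}-2P_{1,z}\big]\ge\frac{(R_2-R_1)^2}{R_1}P_{1,z}>0 .$$
By (4), $|\zeta_1-\zeta_2|\le C\tau$, so (9) gives $|E|\le C\sqrt\tau$. The same two estimates show that $E\to0$ as $z\to0$ or $z\to1$, uniformly for $\tau$ in compact subsets of $(0,\infty)$.

If $E\le0$ somewhere in $(0,\theta]\times(0,1)$, then $E$ attains its minimum over this set. At the minimum the left side above is nonpositive, a contradiction. □

**Remark 4.5.** The drift of $(Z^*)^3$ is $6Z^*R(R-Z^*)\le0$. So for every $\kappa>0$ and every $\rho$, the probability $P$ lies between its explicit value for $\kappa=0$ and $z^3$.

## 5 Long horizons

In this section the horizon tends to infinity while the relative shortfall $z$ is kept fixed.

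### 5.1 The stationary strategy

**Proposition 5.1.** *Let $\nu>0$. There is a unique $R_\infty\in C^1[0,1]\cap C^2(0,1)$ such that $0<R_\infty<z$ on $(0,1)$ and*
$$zR_\infty R_\infty''+(R_\infty'+\nu)(z-R_\infty)=0,\qquad R_\infty(0)=R_\infty(1)=0,\qquad R_\infty'(0)=1 .\tag{12}$$
*It is strictly concave and $R_\infty'(1)=-\nu$.*

*For each $c>0$ there is an increasing stationary solution $\bar u$ of the equation in (2), with $\bar u(-\infty)=0$, $\bar u(+\infty)=1$ and $\bar u'=R_\infty(\bar u)$. The function $\bar q=ce^{-\xi}\bar u$ decreases from $1+\nu$ to $0$.*

**Proof.** Consider the Lotka–Volterra system
$$\bar q'=\bar q\,(m-1),\qquad m'=m\,(\bar q-\nu-m).$$
The point $(1+\nu,1)$ is a saddle. One branch of its unstable manifold enters the positively invariant rectangle $(0,1+\nu)\times(0,1)$.

Along this branch $\bar q$ decreases. Its limit is $0$, because the closed rectangle contains no invariant set on which $\bar q$ is a constant in $(0,1+\nu)$. Then $m\to0$ exponentially.

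Put $\bar u=e^\xi\bar q/c$. We have $\bar u'=m\bar u$ and $\bar u''=(\bar q-\nu)\bar u'$. So $\bar u$ is a stationary solution, increasing from $0$ to a finite limit. We make this limit equal to $1$ by translating the orbit.

The function $R_\infty=\bar u'\circ\bar u^{-1}$ satisfies $R_\infty/z=m$ and $R_\infty'=\bar q-\nu$. All the stated properties follow.

Conversely, given a solution $R$ of (12), introduce $\xi$ by $d\xi=dz/R$; it ranges over $\mathbb R$. Then $(R'+\nu,R/z)$ solves the system and tends to the saddle as $\xi\to-\infty$, with $m<1$. So it is the branch above, and $z=\exp(-\int_\xi^\infty m)$ and $R=mz$ are determined. □

### 5.2 The turnpike theorem

**Theorem 5.2.** *As $\tau\to\infty$, the following hold.*

*(1) If $\kappa>0$ and $\rho>\rho_-$, there is $\gamma>0$ such that $\sup_{0<z<1}|R(\tau,z)-R_\infty(z)|\le Ce^{-\gamma\tau}$.*

*(2) If $\kappa>0$ and $\rho=\rho_-$, then $\sqrt{2\tau}\,R(\tau,z)\to2\varphi\big(\Phi^{-1}(\tfrac{1+z}2)\big)$.*

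*(3) If $\kappa=0$ or $\rho<\rho_-$, then $\sqrt{2\tau}\,R(\tau,z)\to\varphi(\Phi^{-1}(z))$.*

*In (2) and (3) the convergence is locally uniform in $z\in(0,1)$.*

**Proof.** *Step 1: the case $\nu>0$, $c>0$.* The difference $d=u-\bar u$ solves
$$d_\tau=d_{\xi\xi}+(\nu-\bar q)d_\xi-ce^{-\xi}u_\xi\,d,$$
and $0\le ce^{-\xi}u_\xi\le q$ is bounded. Put $\psi=\sqrt{\bar u(1-\bar u)}$. The ratio $R_\infty(z)/(z(1-z))$ is bounded away from $0$, so for some $\gamma>0$
$$\psi''+(\nu-\bar q)\psi'=-\frac14\Big(\frac{R_\infty(\bar u)}{\bar u(1-\bar u)}\Big)^2\psi\le-\gamma\psi .$$
We have $|d(0,\cdot)|\le C\psi$. Indeed, $d(0,\xi)=1-\bar u$ for $\xi\ge0$, while $\bar u$ is comparable to $e^\xi$ for $\xi\le0$.

Hence $|d|\le Ce^{-\gamma\tau}$, and by interior estimates $|d_\xi|\le Ce^{-\gamma\tau}$ for $\tau\ge1$. At $z=u(\tau,\xi)$,
$$|R(\tau,z)-R_\infty(z)|\le|d_\xi|+|R_\infty(\bar u)-R_\infty(u)|\le Ce^{-\gamma\tau}.$$

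*Step 2: a lower bound.* Let $\hat\Xi$ be as in Proposition 3.1-(2) and put $\Xi^0_s=\xi+\nu s+\sqrt2W_s$. The process $N=e^{\hat\Xi-\Xi^0}$ satisfies $N_0=1$ and $N'=-cu\,e^{-\Xi^0}\ge-ce^{-\Xi^0}$.

If $\Xi^0\ge\log(1+c\tau)$ on $[0,\tau]$, then $N_\tau\ge1/(1+c\tau)$, and so $\hat\Xi_\tau\ge0$. By the law of the minimum of a Brownian motion with drift, for $x:=\xi-\log(1+c\tau)>0$,
$$u(\tau,\xi)\ge\Phi\Big(\frac{x+\nu\tau}{\sqrt{2\tau}}\Big)-e^{-\nu x}\,\Phi\Big(\frac{-x+\nu\tau}{\sqrt{2\tau}}\Big).\tag{13}$$

*Step 3: the case $\nu<0$.* This includes $c=0$, where we may take $\nu=-1$. By Mills' inequality the last term in (13) is at most $\sqrt{2\tau}/(x-\nu\tau)$. Also $u(\tau,\xi)\le u^0(\tau,\xi+\nu\tau)$, because $q\ge0$. Therefore
$$u(\tau,-\nu\tau+\sqrt{2\tau}\,y)\to\Phi(y),\qquad y\in\mathbb R.\tag{14}$$

*Step 4: the case $\nu=0$, $c>0$.* Now $u_\tau\le u_{\xi\xi}$ and $u\le Ce^\xi$. For $\theta\ge2$, comparison on the half-line $\xi>-\log\theta$ gives
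$$u(\tau,\xi)\le \frac C\theta+2\Phi\Big(\frac{\xi+\log\theta}{\sqrt{2\tau}}\Big)-1 .$$
Taking $\theta=\tau$ and using (13), we get, uniformly in $\xi\ge0$,
$$u(\tau,\xi)=2\Phi(\xi/\sqrt{2\tau})-1+O(\tau^{-1/2}\log\tau).\tag{15}$$

*Step 5: derivatives.* The function $u^\theta(t,y)=u(\theta t,-\nu\theta t+\sqrt{2\theta}\,y)$ is bounded and solves
$$u^\theta_t=\tfrac12u^\theta_{yy}-\sqrt{\theta/2}\;q\,u^\theta_y .$$
Since $q\le ce^{-\xi}$, the drift tends to $0$ near every point $(1,y)$ if $\nu<0$, and near every $(1,y)$ with $y>0$ if $\nu=0$. By interior estimates, $u^\theta(1,\cdot)$ converges in $C^1_{\rm loc}$ to $\Phi$ on $\mathbb R$, respectively to $2\Phi-1$ on $(0,\infty)$. As $u^\theta_y(1,\cdot)=\sqrt{2\theta}\,u_\xi$, items (2) and (3) follow. □

The three limits have a financial meaning. In case (3),
$$\pi^*\sim\frac{F(t)-S(t)}{\sigma\sqrt{T-t}}\,\varphi(\Phi^{-1}(z)).$$
This is the digital option hedge which, by [Browne, 1999], maximizes the probability of reaching a goal by a deadline. The limit in case (2) is the hedge of a one-touch option.

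In case (1), the limit rule behaves like $\nu\frac\beta\sigma(X-S(t))$ near the guarantee. This is constant proportion portfolio insurance in the sense of [Black & Perold, 1992], with a multiplier set by impatience. For $\rho=2r$ one checks that $R_\infty=z(1-z)$, so the limit rule is
$$\pi=\frac\beta\sigma\cdot\frac{(F(t)-X)(X-S(t))}{F(t)-S(t)}.$$

### 5.3 The long-run probability of ending on the guarantee

**Theorem 5.3.** *Fix $z\in(0,1)$ and let $\theta\to\infty$.*

*(1) If $\kappa>0$ and $\rho>\rho_+$, then*
$$P(\theta,z)\to\Pi(z):=\frac{\int_0^zj(x)\,dx}{\int_0^1j(x)\,dx}\in(0,1),\qquad j(x)=\exp\Big(2\int_{1/2}^x\frac{dx'}{R_\infty(x')}\Big).$$

*(2) If $\kappa>0$ and $\rho\le\rho_+$, then $P(\theta,z)\to0$ and $\theta^{-1}\log P(\theta,z)\to-(1-\nu^+/2)^2$.*

*(3) If $\kappa=0$, then $\theta^{-1}\log P(\theta,z)\to-1$.*

**Proof.** *Step 1: the limit diffusion.* Let $c,\nu>0$. By Step 1 of the previous proof, $q(\tau,\cdot)\to\bar q$ locally uniformly and $\zeta(\theta,z)\to\bar u^{-1}(z)$. By Gronwall's lemma, for fixed $s$ the solution $\Xi_s$ of (7) converges a.s. to $\bar\Xi_s$, where
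$$d\bar\Xi=(\nu-2-\bar q(\bar\Xi))ds-\sqrt2\,dW,\qquad \bar\Xi_0=\bar u^{-1}(z).$$
A scale density of $\bar\Xi$ is $e^{2\xi}\bar u'$. It is integrable at $-\infty$. At $+\infty$ it is comparable to $e^{(2-\nu)\xi}$, because $\bar q$ is integrable there.

So $\bar\Xi_s\to-\infty$ a.s. if $\nu\le2$. If $\nu>2$, the substitution $x=\bar u(\xi)$ shows that $\bar\Xi_s\to+\infty$ with probability $\Pi(z)$, and $\bar\Xi_s\to-\infty$ otherwise.

*Step 2: uniform tails of $p$.* Choose $L$ with $\bar q(-L)>\nu$, and $\tau_0$ such that $q(\tau,-L)\ge\nu$ for $\tau\ge\tau_0$. Then $e^\xi$ is a supersolution of the equation for $p$ on $\{\tau\ge\tau_0,\ \xi\le-L\}$. Outside this set $p\le Ce^\xi$, by (9). Hence $p\le Ce^\xi$ everywhere.

If $\nu>2$, the drift in (7) exceeds $b=(\nu-2)/2$ above some level $L'>0$. Hence $p\ge1-e^{-b(\xi-L')}$.

Now write $P(\theta,z)=\mathbb E[p(\theta-s,\Xi_s)]$, let $\theta\to\infty$, and then let $s\to\infty$. This proves (1), and also $P\to0$ for $0<\nu\le2$.

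*Step 3: the rate for $0<\nu\le2$.* The starting point $\zeta(\theta,z)$ is bounded and the drift is at most $\nu-2$. So $P\le\Phi\big((C+(\nu-2)\theta)/\sqrt{2\theta}\big)$, which gives the upper bound.

For the lower bound fix $L>0$. The event $\{\Xi_1\ge L+1\}$ has probability bounded away from $0$, uniformly in large $\theta$. Above $L$ the drift is at least $-b$, where $b=2-\nu+ce^{-L}$. The process $1-bs+\sqrt2W_s$ stays positive up to time $\theta$ with probability $e^{-b^2\theta/4+o(\theta)}$. Let $L\to\infty$.

*Step 4: the remaining cases.* If $c=0$, take $\nu=-1$. By (14), $\zeta=\theta+O(\sqrt\theta)$, and $P=\Phi((\zeta-3\theta)/\sqrt{2\theta})$. This gives (3).

If $c>0$ and $\nu\le0$, Theorem 4.4 places $P$ between its value for $c=0$ and its value for any $\nu'>0$. Let $\nu'\downarrow0$. □

## 6 A special case: the patient retiree close to the target

When $\rho\le\rho_-$, Theorem 5.2 shows that the guarantee eventually suppresses risk taking at every fixed $z$. Very close to the target it should be irrelevant. Here we locate the transition. In Subsections 6.1 and 6.2 we assume
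$$c>0,\qquad-1<\nu\le0,\qquad\lambda:=\sqrt{1+\nu}\in(0,1].$$

### 6.1 The travelling wave

In the frame $y=\xi+(1-\lambda)^2\tau$, write $\tilde q(\tau,y)=q(\tau,\xi)$. Equation (3) becomes
$$\tilde q_\tau=\tilde q_{yy}+2\lambda\tilde q_y+\lambda^2\tilde q-n\tilde q,\qquad n:=\tilde q+\tilde q_y .\tag{16}$$
The financial inequality $0<R<z$ says precisely that $0<n<\tilde q$. This controls the Burgers term. The function $V=e^{\lambda y}\tilde q$ satisfies
$$V_\tau=V_{yy}-nV,\qquad V(0,y)=c\min(e^{\lambda y},e^{-(1-\lambda)y}),\qquad V\le\min(c,Ce^{\lambda y}).\tag{17}$$

The following wave is the minimal one discussed in [An, Henderson & Ryzhik, 2021]. We derive the properties that we need.

**Lemma 6.1.** *Equation (16) has a stationary solution $Q$ that decreases from $\lambda^2$ to $0$. The function $\ell=-Q'/Q$ increases strictly from $0$ to $\lambda$. The function $J=e^{\lambda y}Q$ is increasing, and $J(y)\sim y$ as $y\to+\infty$.*

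**Proof.** The stationary equation is the system
$$Q'=-\ell Q,\qquad \ell'=(\ell-\lambda)^2-Q(1-\ell).$$
The saddle $(\lambda^2,0)$ has an unstable branch in the positively invariant rectangle $(0,\lambda^2)\times(0,\lambda)$.

At a critical point of $\ell$ we have $\ell''=-Q'(1-\ell)>0$. Since $\ell>0=\ell(-\infty)$, it follows that $\ell'>0$ everywhere. So the orbit converges to the equilibrium $(0,\lambda)$.

Finally $J'=(\lambda-\ell)J>0$ and $J''=Q(1-\ell)J$, which is positive and exponentially small at $+\infty$. Thus $J'$ has a finite positive limit, which a translation makes equal to $1$. □

The map $y\mapsto e^yQ(y)$ is an increasing bijection of $\mathbb R$ onto $(0,\infty)$. We define $M$ by
$$M(e^yQ(y))=1-\ell(y).$$
It depends only on $\nu$ and decreases strictly from $1$ to $1-\lambda$.

**Lemma 6.2.** *There is $K>0$ such that $V(\tau,\tau^{1/5})\sim K\tau^{1/5-\omega}$ as $\tau\to\infty$. Here $\omega=3/2$ if $\lambda<1$. If $\lambda=1$, then $\omega=1/2$ and $K=c/\sqrt\pi$.*

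**Proof.** See the Appendix. □

### 6.2 The location of the front

Define
$$z_*(\tau)=\begin{cases}c^{-1}K^{1/\lambda}\,\tau^{-3/(2\lambda)}\,e^{-(1-\lambda)^2\tau},&\text{if }\lambda<1,\\ (\pi\tau)^{-1/2},&\text{if }\lambda=1.\end{cases}$$
Recall that $R/z$ and $h/(Az^2)$ are the ratios of the optimal exposure and of the optimal loss to their values without the guarantee.

**Theorem 6.3.** *Let $\kappa>0$ and $2r-\beta^2<\rho\le\rho_-$. As $\tau\to\infty$:*

*(1) for every $w>0$, $\ R(\tau,wz_*)/(wz_*)\to M(w)$;*

*(2) for any function $z=z(\tau)\in(0,1)$,*
$$\frac z{z_*}\to0\iff\frac{R(\tau,z)}z\to1\iff\frac{h(\tau,z)}{A(\tau)z^2}\to1 ,$$
*and if $z/z_*\to\infty$, the last ratio tends to infinity.*

**Proof.** *Step 1: comparison with delayed waves.* For $K'>0$ put
$$a_{K'}(\tau)=\lambda^{-1}\log(\tau^\omega/K'),\qquad \hat q=Q(y+a_{K'}),\qquad \hat V=e^{\lambda y}\hat q=K'\tau^{-\omega}J(y+a_{K'}).$$
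Then $\hat V(\tau,\tau^{1/5})\sim K'\tau^{1/5-\omega}$. Subtracting the equations, $d=V-\hat V$ satisfies
$$\mathcal Ad:=d_\tau-d_{yy}+\hat q\,d_y+\big(n+(1-\lambda)\hat q\big)d=\frac{\omega}{\lambda\tau}\,\ell(y+a_{K'})\,\hat V .$$
The coefficient of $d$ is nonnegative. On $\{|y|\le\tau^{1/5}\}$ the right side is $O(\tau^{-\omega-4/5})$. On the left boundary $y=-\tau^{1/5}$ we have $|d|\le Ce^{-\lambda\tau^{1/5}}$.

Let $\psi=\tau^{-\omega-1/5}f(y\tau^{-1/5})$ with $f(x)=5+2x-x^2$. On $[-1,1]$ we have $f\ge2$, $f'\ge0$ and $f''=-2$. So, for large $\tau$ and $|y|\le\tau^{1/5}$,
$$\mathcal A\psi\ge2\tau^{-\omega-3/5}-C\tau^{-\omega-6/5}\ge\tau^{-\omega-3/5}.$$
If $K'>K$, Lemma 6.2 gives $d<0$ on the right boundary for large $\tau$, and the maximum principle yields $d\le C\psi$. In the same way $d\ge-C\psi$ if $K'<K$.

*Step 2: convergence.* For $y=x-a_K(\tau)$ with $x$ bounded, $e^{-\lambda y}\psi=O(\tau^{-1/5})$. Letting $K'\to K$ from both sides in Step 1, we obtain
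$$q(\tau,\xi_*(\tau)+x)\to Q(x),\qquad \xi_*(\tau):=-(1-\lambda)^2\tau-a_K(\tau),$$
locally uniformly in $x$. By interior estimates for (3), the $x$-derivatives converge as well.

Since $z_*=e^{\xi_*}/c$, at the point $\xi_*+x$ we have $u/z_*\to e^xQ(x)$ and $u_\xi/u=1+q_\xi/q\to1-\ell(x)$. This proves (1). The first equivalence in (2) follows from (1) and Theorem 4.2-(2).

*Step 3: the loss.* By Theorem 3.2, $h_z=2cz/k$, so
$$\frac{h(\tau,z)}{A(\tau)z^2}=\int_0^1\frac{c/A(\tau)}{k(\tau,tz)}\,2t\,dt .$$
Here $k$ is decreasing in its second argument, and $k\le c/A\to\lambda^2$. By Step 2, $k(\tau,wz_*)$ converges to a function $k_*(w)$ that decreases strictly from $\lambda^2$ to $0$.

If $z/z_*\to0$, the integral therefore tends to $1$. If $z\ge wz_*$ along a sequence, its lower limit along that sequence is at least $\frac14+\frac34\lambda^2/k_*(w/2)$. This number exceeds $1$, and it tends to infinity with $w$. □

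### 6.3 The effect of the running cost on exponential scales

Combining the front with the comparative statics gives the exposure for exponentially small shortfalls, for all $\rho\le\rho_-$.

**Corollary 6.4.** *Let $b>0$, $z=e^{-b^2\tau}$ and $\tau\to\infty$. If $\kappa=0$, then $R/z\to b\wedge1$. If $\kappa>0$, $\rho\le\rho_-$ and $\lambda:=\sqrt{(1+\nu)^+}$, then*
$$\frac{R(\tau,z)}z\to\begin{cases}b,&\text{if }b<1-\lambda,\\1,&\text{if }b>1-\lambda.\end{cases}$$

**Proof.** For $c=0$ take $\nu=0$. Then
$$u_\xi=e^{\xi+\tau}\,\Phi\Big(-\frac{\xi+2\tau}{\sqrt{2\tau}}\Big),\qquad u=u_\xi+\Phi\Big(\frac{\xi}{\sqrt{2\tau}}\Big).$$
At $\xi=-2b'\tau$ with $0<b'<1$, the Gaussian tail asymptotics give $u=e^{-b'^2\tau+o(\tau)}$ and $u_\xi/u\to b'$. Theorem 4.2-(2) then gives the first claim.

For $c>0$, Theorem 4.2-(1) gives $\liminf R/z\ge b\wedge1$. This settles the case $b>1-\lambda$ when $\lambda=0$, and Theorem 6.3-(2) settles it when $\lambda>0$.

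If $b<1-\lambda$, increase $\nu$ to a value whose parameter $\lambda'$ satisfies $b<1-\lambda'<1-\lambda$. For this value $z/z_*\to\infty$. So Theorems 4.2 and 6.3-(1) give $\limsup R/z\le1-\lambda'$. Let $1-\lambda'\downarrow b$. □

Thus, for $\rho>2r-\beta^2$, the running cost creates a jump of size $\lambda$ in a profile that is continuous when $\kappa=0$.

**Remark 6.5.** With the values $r=0.03$ and $\beta=1/3$ of [DFGV], we have $\nu=1+18(\rho-0.06)$, so $\rho_-\approx0.44\%$ and $\rho_+\approx11.6\%$. Their choice $\rho=0$ falls in the range of Theorem 6.3, while a discount rate of a few percent falls in the stationary regime. Their horizon of 15 years corresponds to $\theta=5/6$. The results of Section 4 hold exactly at this horizon, but we do not claim that the limits of Sections 5 and 6 are accurate there.

## 7 Conclusions and further research

A guarantee makes the optimal portfolio sensitive to time preferences that are irrelevant without it. The explicit solution for $\kappa=0$ is a strict lower bound both for the risky investment and for the probability of ending on the guarantee.

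Over long horizons, at a fixed relative shortfall, the explicit strategy is asymptotically correct for a given $\kappa>0$ exactly when $\rho<2r-\beta^2/2$. When $\rho>2r+\beta^2/2$, an arbitrarily small running cost turns an exponentially small probability of ending on the guarantee into one that does not vanish.

Several questions remain. We have not computed the constant $K$ for $\lambda<1$, nor the prefactors in Theorem 5.3-(2). Our proofs also use the quadratic loss and unrestricted borrowing, and it would be useful to know whether Theorems 4.2 and 4.4 survive a borrowing constraint.

## References

[Alfaro, Giletti & Xiao, 2024] Alfaro M., Giletti T., and Xiao D., *The Bramson correction in the Fisher-KPP equation: from delay to advance*, arXiv:2410.07715.

[An, Henderson & Ryzhik, 2021] An J., Henderson C., and Ryzhik L., *Pushed, pulled and pushmi-pullyu fronts of the Burgers-FKPP equation*, arXiv:2108.07861.

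[Bian & Zheng, 2018] Bian B., and Zheng H., *Turnpike property and convergence rate for an investment and consumption model*, arXiv:1808.04265.

[Black & Perold, 1992] Black F., and Perold A.F., *Theory of constant proportion portfolio insurance*, Journal of Economic Dynamics and Control, **16**, 403–426.

[Bramson, 1983] Bramson M., *Convergence of solutions of the Kolmogorov equation to travelling waves*, Memoirs of the American Mathematical Society, **44**, no. 285.

[Browne, 1999] Browne S., *Reaching goals by a deadline: digital options and continuous-time active portfolio management*, Advances in Applied Probability, **31**, 551–577.

[Dadashi, 2018] Dadashi H., *Optimal investment-consumption problem post-retirement with a minimum guarantee*, arXiv:1803.00611.

[Di Giacinto, Federico, Gozzi & Vigna, 2010] Di Giacinto M., Federico S., Gozzi F., and Vigna E., *Constrained portfolio choices in the decumulation phase of a pension plan*, Carlo Alberto Notebooks, No. 155.

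[Di Giacinto, Federico, Gozzi & Vigna, 2014] Di Giacinto M., Federico S., Gozzi F., and Vigna E., *Income drawdown option with minimum guarantee*, European Journal of Operational Research, **234**, 610–624.

[Federico, Gassiat & Gozzi, 2015] Federico S., Gassiat P., and Gozzi F., *Utility maximization with current utility on the wealth: regularity of solutions to the HJB equation*, Finance and Stochastics, **19**, 415–448.

[Gerrard, Haberman & Vigna, 2004] Gerrard R., Haberman S., and Vigna E., *Optimal investment choices post-retirement in a defined contribution pension scheme*, Insurance: Mathematics and Economics, **35**, 321–342.

[Gollier & Zeckhauser, 2002] Gollier C., and Zeckhauser R.J., *Horizon length and portfolio risk*, Journal of Risk and Uncertainty, **24**, 195–212.

[Källblad & Zariphopoulou, 2017] Källblad S., and Zariphopoulou T., *On the Black's equation for the risk tolerance function*, arXiv:1705.07472.

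[Karlin & McGregor, 1959] Karlin S., and McGregor J., *Coincidence probabilities*, Pacific Journal of Mathematics, **9**, 1141–1164.

[Lieberman, 1996] Lieberman G.M., *Second Order Parabolic Differential Equations*, World Scientific, Singapore.

[Nolen, Roquejoffre & Ryzhik, 2017] Nolen J., Roquejoffre J.-M., and Ryzhik L., *Convergence to a single wave in the Fisher-KPP equation*, Chinese Annals of Mathematics, Series B, **38**, 629–646.

[Xia, 2011] Xia J., *Risk aversion and portfolio selection in a continuous-time model*, SIAM Journal on Control and Optimization, **49**, 1916–1937.

## Appendix

### Proof of Proposition 3.1

*Step 1: existence.* The function $v=e^{-\xi}u$ must solve
$$v_\tau=v_{\xi\xi}+(2+\nu-cv)v_\xi+v(1+\nu-cv),\qquad v(0,\xi)=1\wedge e^{-\xi}.$$
The derivative of the heat kernel has $L^1$ norm $O(\tau^{-1/2})$. So for short times the Duhamel map is a contraction on a ball of functions bounded in $W^{1,\infty}(\mathbb R)$. This gives a unique local solution, which is smooth for $\tau>0$.

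Both $0$ and $1/A(\tau)$ solve the equation, so $0<v\le1/A$. The equation is then linear with bounded coefficients. The singular Gronwall lemma bounds $v_\xi$ on bounded time intervals, so the solution is global. Also $c/A$ solves a logistic equation, which gives $c/A\le\max(c,1+\nu)$.

*Step 2: signs.* By Duhamel's formula, $v_\xi$ differs by $O(\sqrt\tau)$ from the heat evolution of its datum. So $v_\xi$ and $u_\xi$ attain the data $-e^{-\xi}\mathbf 1_{\{\xi>0\}}$ and $e^\xi\mathbf 1_{\{\xi<0\}}$ locally uniformly away from $\xi=0$. This proves (3).

Each of $v_\xi$ and $u_\xi$ solves a homogeneous linear equation with bounded coefficients. Hence $v_\xi<0<u_\xi$ for $\tau>0$, that is, $0<u_\xi<u$.

*Step 3: representation.* Itô's formula applied to $u(\tau-s,\hat\Xi_s)$ gives the formula in (2). It implies $u<1$ for $\tau>0$, and it implies (4) because the drift is bounded. □

### Proof of Lemma 6.2

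If $\lambda=1$, then $y=\xi$ and $V=cu$, and the claim follows from (15). Let $\lambda<1$, so that $V(0,\cdot)$ decays exponentially in both directions. The Dirichlet heat kernel and the Poisson kernel of the half-line are
$$G_t(y,x)=\frac{e^{-(y-x)^2/4t}\,(1-e^{-xy/t})}{\sqrt{4\pi t}},\qquad H_t(y)=\frac{y\,e^{-y^2/4t}}{2\sqrt\pi\,t^{3/2}}.$$
We have $G_t(y,x)\le xy/(2\sqrt\pi\,t^{3/2})$.

*Step 1: a rough bound.* Fix $\theta\ge2$ and $L=2\lambda^{-1}\log\theta$. By (17), $V$ is a subsolution of the heat equation and $V(\cdot,-L)\le C\theta^{-2}$. Comparison on $y>-L$ gives
$$V(\theta,y)\le C\theta^{-2}+\int_{-L}^\infty G_\theta(y+L,x+L)V(0,x)\,dx\le C\theta^{-2}+C(y+L)(1+L)\theta^{-3/2}.$$
Therefore, for $y\ge0$ and $\tau\ge0$,
$$V\le C(1+y)(1+\tau)^{-7/5},\qquad 0\le nV\le e^{-\lambda y}V^2\le Ce^{-\lambda y/2}(1+\tau)^{-14/5}.\tag{18}$$

*Step 2: the asymptotics.* For $y>0$,
$$V(\tau,y)=\int_0^\infty G_\tau(y,x)V(0,x)\,dx+\int_0^\tau H_{\tau-s}(y)V(s,0)\,ds-\int_0^\tau\!\!\int_0^\infty G_{\tau-s}(y,x)(nV)(s,x)\,dx\,ds.\tag{19}$$
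Take $y=\tau^{1/5}$. By (18), the times $s\ge\tau/2$ contribute $O(\tau^{-7/5})$, which is $o(y\tau^{-3/2})$. For the rest, dominated convergence gives
$$\frac{2\sqrt\pi\,\tau^{3/2}}{y}V(\tau,y)\to I_\infty:=\int_0^\infty xV(0,x)\,dx+\int_0^\infty V(s,0)\,ds-\int_0^\infty\!\!\int_0^\infty x\,nV\,dx\,ds .$$

*Step 3: positivity.* Put $I(\tau)=\int_0^\infty yV(\tau,y)\,dy$. Multiply (19) by $y$ and integrate, using $\int_0^\infty yG_t(y,x)\,dy=x$ and $\int_0^\infty yH_t(y)\,dy=1$. We get
$$I'(\tau)=V(\tau,0)-\int_0^\infty y\,nV\,dy,\qquad I(\tau)\to I_\infty .$$
For $y\ge0$ we have $n\le\tilde q(\tau,y)\le\tilde q(\tau,0)=V(\tau,0)$. So $I'\ge-V(\tau,0)I$, and $V(\cdot,0)$ is integrable by (18). Hence $I_\infty>0$, and the lemma holds with $K=I_\infty/(2\sqrt\pi)$. □
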